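# Rank Cover Trees on Uniform Spherical Data: The Exact Dimensional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the exponential cost of nearest neighbor search in the Rank Cover Tree (RCT) of Houle and Nett, when the query and the $n=N^{m/2}$ data items are uniform on the $m$-sphere, $N>1$ is fixed, and $m\to\infty$. For a well-formed RCT, in which every node is attached to its nearest neighbor on the level above, we obtain the exact exponent for every sampling rate $\Delta\ge2$. The best cost is $(4-o_N(1))^{m/2}$, where $o_N(1)$ vanishes as $N$ grows. We then show that well-formedness is the bottleneck. Choosing parents by a greedy, comparison-only rule lets the same search routine succeed at cost $(2-1/N+\varepsilon)^{m/2}$, for any fixed $\varepsilon>0$. For large $N$ this halves the exponent. A matching lower bound holds for a class of top-down tree indexes of near-linear size, even if they use numerical pruning. Both lower bounds extend to uniform data on large flat tori under arbitrary norms.

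**Index Terms**—Nearest neighbor search, intrinsic dimensionality, rank-based search, lower bounds

## 1 Introduction

Classification, clustering and outlier detection often spend most of their time on neighbor queries. A convenient index for these tasks stores each item once, treats the similarity measure as a black box, and has a predictable query cost. The Rank Cover Tree [12] is such an index. It arranges nested random samples of the data in a tree, and searches the tree by *ordinal pruning*: at each level, only a fixed number of the nodes closest to the query are kept.

The guarantees of [12] are stated in terms of the expansion rate $\delta$ of Karger and Ruhl [14], which bounds the growth of a ball when its radius is doubled. The smallest power of $\delta$ obtained there is the fourth, in the bound $O(\delta^4n^{2/3})$. The query analysis assumes that the tree is *well-formed*, meaning that each parent is the nearest one available. The construction is tuned to achieve this.

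We ask how far the dependence on $\delta$ can be lowered, and whether nearest parents are the right choice. We study the example by which [12] motivates the expansion rate: uniform data in $m$ dimensions. Throughout, $\delta=2^m$ denotes the expansion rate of the underlying volume. Queries are uniform and ask for one nearest neighbor, and $m\to\infty$.

Our contributions are the following.

- **The exact cost of a well-formed RCT.** For $n=N^{m/2}$ points on the sphere, we find the query exponent for every sampling rate $\Delta\geq2$. The best exponent of $\delta$ tends to $1$ as $N\to\infty$. With a constant sampling rate, the cost is $n^{1-o(1)}$. On large flat tori, the cost is at least $\delta^{1-o(1)}$ under every norm.
- **A better tree for the same search.** We attach each item to the node reached by a greedy descent. This uses only comparisons and linear space. On the sphere, with a sufficiently large fixed height, it beats every well-formed RCT by an exponential factor. Its exponent of $\delta$ can be made arbitrarily close to $\frac12\log_2(2-1/N)<\frac12$.
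- **A matching limit.** This exponent is optimal on the sphere for top-down tree indexes, up to the overhead specified in Definition 1. The class includes beam search in balanced trees and priority search in forests. On large flat tori, indexes with subexponential overhead cost at least $\delta^{1/2-o(1)}$ under every norm.

Section 2 reviews earlier work. Section 3 gives the model and a geometric lemma, and Section 4 describes the new construction. Section 5 states and proves the theorems. Section 6 evaluates the exponents, and Section 7 concludes.

## 2 Related Work

### 2.1 Sample Hierarchies and Comparison-Based Search

Hierarchies of random samples with links to nearby parents appear in the work of Hildrum et al. [11], in the SASH [13], and in the RCT. Goyal et al. [9] analyze comparison-based search through a disorder constant $D$, and Tschopp and Diggavi [22] obtain $D^3\,\mathrm{polylog}\,n$ comparisons per query with a sample hierarchy. These guarantees cover far more general data than ours. They do not determine the cost on uniform data.

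Splitting cells recursively by nearest pivot is an old idea. It underlies GNAT [6], the random-center trees of Muja and Lowe [19], and the comparison tree [10]. Our construction applies it to the levels of the RCT, with a capacity limit like that of the SASH. What is new, to our knowledge, is the proof that ordinal pruning on such a tree attains the optimal exponent, while nearest parents do not. The mechanism resembles successive refinement in source coding [8].

### 2.2 Bounds for Random Data

Spherical filters [5] attain query cost $(2-1/N+o(1))^{m/2}$ with space $n^{1+o(1)}$. This is the case $\beta=\cos\theta$, $\sin^2\theta=1/N$ of Laarhoven's trade-off [16, Theorem 2]. Filters need coordinates, a structured code and numerical thresholds. We reach the same exponent by comparing distances to data items.

Lower bounds for hashing and filtering models appear in [1], [2], [15]. Pestov [20] proves an $\Omega(n^{1/4})$ bound for exact metric trees when $n$ is subexponential in the dimension. Recent work treats $k$-d trees [4] and neighbor graphs on the sphere [18]. Our general lower bound allows data-dependent trees, any constant success probability, and arbitrary norms. It borrows the use of rearrangement from Kirshanova and Laarhoven [15], and the use of bounded description complexity from [2], [20].

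## 3 Preliminaries

### 3.1 Data Model

The $n$ items and the query $q$ are independent and uniform in a domain $X$. Volume is normalized so that $\mathrm{vol}(X)=n$. We consider two domains.

- **Sphere.** $X=\mathbb S^m\subset\mathbb R^{m+1}$ with the angular distance, and $n=N^{m/2}$ for a fixed $N>1$.
- **Torus.** $X=\mathbb R^m/\ell\mathbb Z^m$ and $n=\ell^m$, with $\ln n=2^{o(m)}$. The distance comes from any norm whose ball of volume one lies in $[-2^{-m}\ell,2^{-m}\ell]^m$. Here we put $N=\infty$.

By John's theorem, every norm qualifies with $\ell=m2^m$ after a linear change of coordinates.

Rounding is suppressed, and ties have probability zero. "W.h.p." means with probability tending to one as $m\to\infty$. An inequality containing $o(1)$ holds w.h.p. if it does so for some deterministic null sequence.

The *size* of a set $A$ is $\mathrm{vol}(A)^{2/m}$, and $B(x,s)$ is the ball of size $s$ about $x$. Thus a ball of size $1$ holds one item on average. Define
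$$s\oplus t=s+t-st/N .$$
This operation is commutative, associative and monotone on $[0,N]$. We write $\gamma_0=1\oplus1=2-1/N$.

On the sphere, let $\sigma$ be the uniform probability measure and let $g(s)=\sqrt{1-s/N}$. Then $g(s\oplus t)=g(s)g(t)$. We use two standard facts.

**(S1)** For $0\le\rho\le1$, the cap $\{x:\langle x,o\rangle\ge\rho\}$ has $\sigma$-measure between $(1-\rho^2)^{m/2}/O(\sqrt m)$ and $(1-\rho^2)^{m/2}$. This has three consequences:

- If $s$ is bounded away from $N$, then $B(o,s)$ is a cap with $\rho=g(s)+o(1)$.
- For fixed $\zeta>0$, a uniform $x\in B(o,s)$ has $|\langle x,o\rangle-g(s)|\le\zeta$ except with probability $e^{-\Omega(m)}$, uniformly in $s\le N$.
- Any ball of squared radius $D$ in $\mathbb R^{m+1}$ meets $X$ in $\sigma$-measure at most $D^{m/2}$.

**(S2)** Fix $x,w\in X$. If the law of $y\in X$ is invariant under the rotations fixing $x$, then $|\langle w,y\rangle-\langle w,x\rangle\langle x,y\rangle|\le\zeta$ except with probability $2e^{-\zeta^2m/2}$.

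### 3.2 Level Sets and Ordinal Pruning

Level $L_0$ contains all items. Each item of $L_j$ is promoted to $L_{j+1}$ independently with probability $1/\Delta$, where $\Delta\ge2$ may depend on $m$. An artificial root sits above the last nonempty level. We call $Y_j=L_j\setminus L_{j+1}$ a *layer*. In the *well-formed* RCT, the parent of a node of level $j-1$ is its nearest item in $L_j$. For a promoted item, this is its own copy.

The search starts from the root. At level $j$ it *examines* all children of the nodes retained at level $j+1$. It retains the $\omega$ examined nodes closest to $q$, or all of them if there are fewer, as the cover set $V_j$. It returns the closest examined leaf.

This is the routine of [12, Fig. 5] for $k=1$, except that we also apply the quota to the top level. The difference matters only for Theorem 1(b). The number of comparisons is linear in the number of examined nodes. A search *succeeds within $W$* if it examines at most $W$ nodes and returns the nearest neighbor of $q$.

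### 3.3 Top-Down Tree Indexes

A *tree index* is a rooted tree in which each leaf holds an item. Each item is held by at least one and at most $r=2^{o(m)}$ leaves. A forest is joined under a common root. A search begins by examining the root. It may *expand* any examined node, which examines all children of that node. It returns the item of an examined leaf. The *weight* of a node is the number of leaves below it.

**Definition 1.** *A tree index is* top-down with overhead $\beta\ge1$ *if the following holds for every $w\ge2$. At most $\beta n/w$ nodes have weight at least $w$, and there is a summary, consisting of at most $\beta n/w$ items and at most $\beta n/w$ bits, such that:*

1. *the summary specifies the subtree formed by these nodes, and their weights;*
2. *the summary and $q$ determine a sequence of these nodes, of which the expanded ones form an initial segment.*

*The rule for interpreting summaries is fixed before the data are drawn.*

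The tree may depend on the data in any way. For two examples, suppose that the height is $2^{o(m)}$ and that each node is labeled with an item and $2^{o(m)}$ bits.

*Level-by-level search.* Let $V_j$ be chosen by any rule from $q$ and the labeled tree at levels $j$ and above. Suppose that no node has more than $\beta_0$ times the average weight of its level. The lowest level containing a node of weight at least $w$ has at most $\beta_0rn/w$ nodes. That level and those above it form a summary, so $\beta=\beta_02^{o(m)}$.

*Priority search.* Let nodes be expanded in order of a priority computed from $q$ and the labels on their root paths, with any stopping rule. Nodes of weight below $w$ do not affect the relative order of the others. Hence $\beta=2^{o(m)}$, whether or not the tree is balanced.

### 3.4 Spreading

The rank triangle inequality of [12] bounds how far a chain of links can spread. We need a bound in the opposite direction. In $\mathbb R^m$, it is a form of the restricted Brunn–Minkowski inequality [21].

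**Lemma 1 (Spreading).** *Fix $\varepsilon>0$ and a finite $M\le N$. There is $c=c(\varepsilon,M,N)>0$ such that the following hold for all large $m$ and all $s,t\in(0,M]$.*

*(i) Let $x$ have density at most $s^{-m/2}$, and let $y$ be uniform in $B(x,t)$. If $E$ has size at most $(s\oplus t)-\varepsilon$, then $\Pr[y\in E]\le e^{-cm}$.*

*(ii) On the sphere, let $x,y$ be independent and uniform on sets of sizes at least $s$ and $t$. If $R\le (s\oplus t)-\varepsilon$, then $\Pr[y\in B(x,R)]\le e^{-cm}$.*

**Proof.** The probability in (i) is linear in the density of $x$. We may therefore take $x$ uniform on a set $A$ of size $s$.

On the sphere, we use the Baernstein–Taylor inequality [3]: the measure of the pairs in $A\times E$ within a given distance does not decrease when $A$ and $E$ are replaced by concentric caps of the same volumes. Let $o$ be their center. By (S1) and (S2), except with exponentially small probability,
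$$\langle o,y\rangle\le g(s\oplus t)+\varepsilon/(4N).$$
Membership in the cap $E$ requires $\langle o,y\rangle\ge g(s\oplus t)+\varepsilon/(2N)-o(1)$. This proves (i). For (ii), rearrange the two sets and apply the same estimate to $\langle x,y\rangle$.

In $\mathbb R^m$, we use Riesz's inequality [17, Theorem 3.7]: the integral $\iint 1_A(x)1_B(y-x)1_E(y)\,dx\,dy$ does not decrease when all three sets are replaced by centered Euclidean balls of the same volumes. Scale so that size equals squared radius. Except with exponentially small probability,
$$|x|^2\ge s-\varepsilon/5,\qquad |y-x|^2\ge t-\varepsilon/5,\qquad |\langle x,y-x\rangle|\le\varepsilon/5 .$$
Then $|y|^2>s+t-\varepsilon$, so $y\notin E$.

On the torus, the step from $x$ to $y$ crosses the boundary of a randomly translated fundamental cube with probability at most $m\sqrt M\,2^{-m}$. Fix a translate for which this bound holds, and apply the result for $\mathbb R^m$ to it. □

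**Lemma 2.** *Consider a walk from a fixed point with a fixed number $p$ of steps. Step $i$ is uniform in the ball of size $t_i+o(1)$ about the current point, where $0<t_i<N$. Let $f$ be the density of the endpoint. For fixed $0<s<t_1\oplus\dots\oplus t_p$,*
$$\int_{\{f>s^{-m/2}\}}f\le e^{-\Omega(m)}.$$

**Proof.** For $p=1$, the set is eventually empty. Otherwise choose $0<s'<t_1\oplus\dots\oplus t_{p-1}$ with $s'\oplus t_p>s$. By induction, after exponentially small mass is discarded, the law after $p-1$ steps is dominated by a probability density bounded by $s'^{-m/2}$. The set $\{f>s^{-m/2}\}$ has size at most $s$, so Lemma 1(i) applies. □

## 4 Greedy Rank Cover Tree

The construction in Fig. 1 keeps the random leveling of the RCT and changes the parent pointers. An item need not be attached to its nearest possible parent. Instead, the regions served by the nodes are nested.

> **Algorithm Greedy-Build** (*items, height $h\ge2$*)
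>
> 1. Put $\Delta=n^{1/h}$ and $K=\Delta^{1+1/h}$. Draw levels $L_0,\dots,L_{h-1}$, and place the root alone at level $h$. Put $Y_{h-1}=L_{h-1}$.
> 2. For $j=h-1$ down to $0$:
>    - a) Attach each promoted item of $L_j$ to its copy at level $j+1$.
>    - b) For each $u\in Y_j$, in index order, descend from the root to level $j+1$, always moving to the *regular* child closest to $u$.
>      - i) If the node reached has fewer than $K$ regular children, make $u$ a *regular* child of it.
>      - ii) If that node is full, or the descent stops early for lack of regular children, make $u$ a *stray* child of a uniformly random node of level $j+1$.

*Fig. 1. Greedy construction. Copies and strays are not regular. Queries treat all children alike.*

The tree has $O(n)$ nodes w.h.p., and is built with at most $hKn=O(n^{1+2/h})$ comparisons.

For any $x\in X$, let $v_j(x)$ be the node of level $j$ reached by the greedy descent for $x$, if there is one. The *cell* of a node $v$ of level $j$ is $C(v)=\{x:v_j(x)=v\}$. The cells of level $j$ are disjoint and depend only on $Y_j,\dots,Y_{h-1}$. Given these layers and the number of regular children of $v$, those children are independent and uniform in $C(v)$.

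## 5 Analysis

We prove three theorems. For $a\in[1,\infty]$, define $a_0=1$ and
$$a_j=\min\{a^j,N\},\qquad s_j=a_0\oplus\dots\oplus a_j,\qquad \Gamma_N(a)=\sup_{j\ge1}\frac{s_j}{a_{j-1}},$$
with the convention $\Gamma_\infty(\infty)=\infty$. Note that $\Gamma_N(1)=\Gamma_N(\infty)=N$.

**Theorem 1.** *Consider the well-formed RCT with $\Delta\ge2$ and $\Delta^{2/m}\to a$.*

*(a) On the sphere or the torus, fix $\gamma<\Gamma_N(a)$. For any preassigned quotas, even level-dependent ones, the search succeeds within $\gamma^{m/2}$ with probability $o(1)$.*

*(b) On the sphere, fix $\gamma>\Gamma_N(a)$. For a suitable $\omega$, the search succeeds within $\gamma^{m/2}$ w.h.p.*

**Theorem 2.** *On the sphere, fix $\gamma>2-1/N$. There is $h_0=h_0(\gamma,N)$ such that, for every fixed $h\ge h_0$ and a suitable $\omega$, the search on the greedy tree succeeds within $\gamma^{m/2}$ w.h.p.*

**Theorem 3.** *On the sphere or the torus, fix $\gamma<2-1/N$. A top-down tree index with overhead $\beta$ succeeds within $\gamma^{m/2}/\beta$ with probability $o(1)$.*

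### 5.1 Well-Formed Trees

Let $u_0$ be the nearest neighbor of $q$, and let $u_j$ be its ancestor at level $j$. Success requires $u_j\in V_j$ for all $j$. Put $\tau=(m+\ln n)^2=2^{o(m)}$. Call a fixed level $j$ *large* if $n/\Delta^j\ge2^{\Omega(m)}$. This holds whenever $a_j<N$.

If level $j$ is large, the following hold w.h.p. for all $i\le j$.

- **(R1)** $|L_i|=(1+o(1))n/\Delta^i$.
- **(R2)** The ball of volume $\tau\Delta^i$ about $q$, and about every item, meets $L_i$.
- **(R3)** Every node of level $i$ has at most $2\tau\Delta$ children.

Here (R1) is a Chernoff bound. Property (R2) fails at a given center with probability at most $e^{-\tau/2}$. Under (R2), the children of a node lie in a ball holding on average at most $\tau\Delta$ other items of $L_{i-1}$. Chernoff and union bounds then give (R3).

We first show that the ancestors of $u_0$ have many children.

**Lemma 3.** *Let level $j-1$ be large, and let $\theta=e^{\eta m}$ for a fixed $\eta>0$. W.h.p., $u_j$ has at least $\min\{\Delta,n/\Delta^{j-1}\}/\theta$ children.*

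**Proof.** W.h.p., level $j$ has at most $1+mn/\Delta^j$ nodes. Those with fewer children than stated have at most $(m+1)n/(\Delta^{j-1}\theta)$ children in total. By (R3), they have at most $(m+1)(2\tau)^{j-1}n/\theta$ leaves below them. The probability that $q$ lies in the ball of volume $\tau$ about one of these leaves is at most $2^{o(m)}/\theta=o(1)$. Now apply (R2). □

Call $i\ge1$ a *move* if $u_i$ and $u_{i-1}$ are different items, and count $0$ as a move. The item $u_{i-1}$ is determined before the promotions to $L_i$ are drawn. Hence $i$ is a move with probability $1-1/\Delta$, conditionally on the earlier moves. The next lemma shows that every move makes the ancestor harder to predict.

**Lemma 4.** *Suppose that $a_j<N$. Let $0\in I\subseteq\{0,\dots,j\}$ and $s_I=\bigoplus_{i\in I}a^i$, and fix $0<\lambda<s_I/a^j$. Let $\Lambda\subseteq L_j$ be determined by $q$, the level assignment and the positions of $L_j$, with $|\Lambda|\le\lambda^{m/2}$. The probability that $u_j\in\Lambda$ and that $I$ is the set of moves up to $j$ is $o(1)$.*

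**Proof.** Condition on a level assignment satisfying (R1). The positions remain independent and uniform. Write $I=\{i_1<\dots<i_p\}$. Let $f$ be the endpoint density of the walk from $q$ whose step $l$ is uniform in a ball of volume $\tau\Delta^{i_l}$.

Put $x_0=q$. A *chain to $v\in L_j$* is a sequence of distinct items $x_1,\dots,x_p=v$ such that:

- $x_l\in L_{i_l}\setminus L_j$ for $l<p$;
- each $x_l$ lies in the ball of volume $\tau\Delta^{i_l}$ about $x_{l-1}$.

If (R2) holds and the set of moves is $I$, then $u_{i_1},\dots,u_{i_p}$ is a chain to $u_j$.

Condition on $q$ and the positions of $L_j$, and integrate over the other positions. The expected number of chains to $v$ is at most
$$\prod_{l<p}\frac{|L_{i_l}|}{n}\;\prod_{l\le p}\tau\Delta^{i_l}\;f(v)\le(2\tau)^{j+1}\Delta^jf(v).\tag{1}$$

Choose $s$ with $\lambda a^j<s<s_I$, and put $E=\{f>s^{-m/2}\}$. The sum of (1) over $\Lambda\setminus E$ is at most $2^{o(m)}(\lambda a^j/s)^{m/2}=o(1)$. The set $E$ is independent of the positions of $L_j$. The sum of (1) over all of $L_j\cap E$ therefore has expectation at most $2(2\tau)^{j+1}\int_Ef$, which is $o(1)$ by Lemma 2. □

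**Proof of Theorem 1(a).** We may assume $\gamma\ge1$.

*Case 1: $a=1$.* Since $\gamma<N$, some $p$-fold sum $1\oplus\dots\oplus1$ exceeds $\gamma$. Fix $j$. Let $\Lambda=V_j$ if $|V_j|\le\gamma^{m/2}$, and let $\Lambda=\emptyset$ otherwise. Apply Lemma 4 to each $I$ with $|I|\ge p$. Since $\Delta\ge2$, the limit superior of the success probability is at most $\Pr[\mathrm{Bin}(j,1/2)<p]$. Let $j\to\infty$.

For $a>1$, choose $j$ with $s_j/a_{j-1}>\gamma$, taking $j=1$ if $a=\infty$. Then level $j-1$ is large.

*Case 2: $a_j=N$.* Here $\min\{\Delta,n/\Delta^{j-1}\}^{2/m}$ tends to $N/a_{j-1}>\gamma$. By Lemma 3 with small $\eta$, the children of $u_j$ alone exceed the budget w.h.p.

*Case 3: $a>1$ and $a_j<N$.* W.h.p., all of $0,\dots,j$ are moves. Choose $\theta=e^{\eta m}$ with $1<e^{2\eta}<a$ and $\gamma e^{2\eta}<s_j/a^{j-1}$. Call $v\in L_j$ *wide* if its Voronoi cell with respect to $L_j$ has volume at least $\Delta^j/(8\theta)$.

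Given the level assignment and $L_j$, the number of children of $v$ in $Y_{j-1}$ is binomial. Its mean is $(1+o(1))\Delta^{1-j}$ times that volume. Since $\Delta/\theta$ is exponentially large, w.h.p. every wide node has at least $\Delta/(16\theta)$ children, and every other node has fewer than $\Delta/\theta$. By Lemma 3, $u_j$ is wide w.h.p.

A search within the budget can thus retain at most
$$16\theta\gamma^{m/2}/\Delta=(\gamma e^{2\eta}/a+o(1))^{m/2}$$
wide nodes at level $j$. Let $\Lambda$ be the set of wide nodes of $V_j$ if this bound holds, and let it be empty otherwise. As $\gamma e^{2\eta}/a<s_j/a^j$, Lemma 4 completes the proof. □

**Proof of Theorem 1(b).** If $a=1$ or $a\ge N$, then $\gamma>N$. It suffices to examine the whole tree, whose expected size is $O(n)$.

Otherwise let $h=\lceil\log_aN\rceil$. Choose $\Gamma_N(a)<\gamma'<\gamma$ and put $\omega=(\gamma'/a)^{m/2}$. This is exponentially large, because $\gamma'>s_1\ge a$. Levels $h$ and above contain $2^{o(m)}$ nodes w.h.p., and are not pruned.

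Put $u_{-1}=q$. W.h.p., $u_i\in Y_i$ for all $0\le i<h$. The chain of ancestors then coincides with the chain obtained by moving to the nearest item of $Y_0$, then of $Y_1$, and so on. The layers are independent given the level assignment. So each step of the latter chain is isotropic given the past, with inner product $g(a_i)+o(1)$ w.h.p. By (S2), $\langle q,u_j\rangle=g(s_j)+o(1)$ w.h.p.

For $1\le j<h$ we have $s_j/a_j\le\Gamma_N(a)/a$. Hence, for small fixed $\zeta>0$, the ball $B(q,s_j+\zeta)$ contains $o(\omega)$ items of $L_j$ in expectation. All ancestors are therefore retained w.h.p.

By (R3), the cost is at most $2^{o(m)}(|L_{h-1}|+\omega\Delta)$. Since $N/a_{h-1}=s_h/a_{h-1}\le\Gamma_N(a)$, this is at most $\gamma^{m/2}$. □

### 5.2 Greedy Trees

Now $X$ is the sphere, $h$ is fixed, and $a=N^{1/h}$. We condition on a level assignment with $|Y_j|=(1+o(1))n/\Delta^j$ for all $j<h$. Put
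$$\kappa=\sqrt{1-1/a},\qquad D_j=a^j/N .$$
Thus $D_j=(1-\kappa^2)D_{j+1}$ and $n/\Delta^j=D_j^{-m/2}$.

The proof has two parts. First, a typical cell lies mostly inside a ball of nearly its own size, so errors do not accumulate along a path. Second, few other nodes can displace the correct one, whatever the shapes of their cells.

**Lemma 5.** *Let $\mu$ be a probability measure with density $\varphi\le2^{o(m)}$ with respect to $\sigma$, and let $k^{2/m}\to a$. If $e,e_1,\dots,e_k$ are independent with law $\mu$, then $\max_i\langle e,e_i\rangle\ge\kappa-o(1)$ w.h.p. The estimate is uniform over all $\mu$ obeying the same density bound.*

**Proof.** Fix $0<\zeta<\kappa/3$, and let
$$A=\{y:\mu\{y':\langle y,y'\rangle\ge\kappa-3\zeta\}\le m/k\}.$$
If $e\notin A$, the maximum is at least $\kappa-3\zeta$ except with probability $e^{-m}$. It suffices to prove that $\mu(A)=o(1)$.

Define $b$ and $s$ by $g(b)^2=\kappa-2\zeta$ and $g(s)=\kappa-\zeta$. Then $s<b\oplus b$ and $N/s<a$. Draw $w$ uniformly, and draw $y,y'$ independently and uniformly from $B(w,b)$. By the Cauchy–Schwarz inequality,
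$$\mathsf E[(\varphi1_A)(y)\,(\varphi1_A)(y')]\ge\mu(A)^2 .$$

Given $y$, the point $y'$ is the endpoint of a two-step walk from $y$. Apply (S1), (S2) and Lemma 2. Except with probability $e^{-\Omega(m)}$, we have $\langle y,y'\rangle\ge\kappa-3\zeta$, and the density of the walk at $y'$ is at most $(N/s)^{m/2}$ with respect to $\sigma$. For $y\in A$ this gives
$$\mathsf E[\varphi(y')\mid y]\le2^{o(m)}e^{-\Omega(m)}+(N/s)^{m/2}m/k=o(1).$$
Hence $\mu(A)^2\le o(1)\,\mu(A)$. □

For the analysis, we assign centers in $\mathbb R^{m+1}$ to the regular nodes. Put $z(\mathrm{root})=0$. For a regular child $u$ of $v$, put
$$z(u)=(1-\kappa)z(v)+\kappa u .$$
Every center has norm less than one.

**Lemma 6.** *Let $x$ be uniform and independent of $Y_1,\dots,Y_{h-1}$. For $1\le j\le h$, w.h.p. the node $v_j(x)$ exists and*

*(a) $|x-z(v_j(x))|^2\le D_j+o(1)$;*

*(b) $\mathrm{vol}(C(v_j(x)))\le\Delta^j2^{o(m)}$;*

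*(c) $|x-v_j(x)|^2\le2(1-\kappa)D_{j+1}+o(1)$, if $j<h$.*

**Proof.** We first derive consequences of (a) at level $j$. There are at most $2D_j^{-m/2}$ centers at that level. By (S1), for fixed small $\zeta>0$, the balls of squared radius $D_j-\zeta$ about them cover an $o(1)$ fraction of $X$. Hence, for some $\zeta_m\to0$, the point $x$ lies w.h.p. in the *core* of its cell, defined as
$$\{y\in C(v):\ \big||y-z(v)|^2-D_j\big|\le\zeta_m\}.$$

Call $v$ *good* if its core has volume at least $\Delta^j/m$ and makes up at least half of $C(v)$. Cores violating the first condition have total volume at most $2n/m$. Cells violating the second have total volume at most twice the volume outside the cores, which is $o(n)$ in expectation. So $v_j(x)$ is good w.h.p. By (S1), a core has volume at most $\Delta^j2^{o(m)}$, which gives (b).

We now prove (a) and (c) by downward induction. Statement (a) is trivial for $j=h$. Assume it at level $j+1$, and write $v=v_{j+1}(x)$, $z=z(v)$ and $D=D_{j+1}$.

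Condition on the layers above $j$, on a good $v$, and on $x$ lying in its core. W.h.p. at least $\Delta/(2m)$ items of $Y_j$ fall in $C(v)$, and at least $k=\Delta/(8m)$ regular children of $v$ lie in the core. These children and $x$ are independent and uniform on the core.

The map $y\mapsto(y-z)/|y-z|$ is a bijection of the sphere. Since $2\langle y,y-z\rangle=1-|z|^2+|y-z|^2$, its Jacobian satisfies
$$\frac{\langle y,y-z\rangle}{|y-z|^{m+1}}\ge\frac1{2|y-z|^{m-1}} .$$
It therefore carries the uniform law on the core to a law whose $\sigma$-density is at most
$$2mD^{-m/2}(D+\zeta_m)^{(m-1)/2}=2^{o(m)}.$$
By Lemma 5, w.h.p. some regular child $y$ in the core is such that the angle between $x-z$ and $y-z$ has cosine at least $\kappa-o(1)$. The closest regular child $u=v_j(x)$ then satisfies
$$|x-u|^2\le|x-y|^2\le2(1-\kappa)D+o(1).$$
This is (c).

For (a), we use the identity
$$|y-(1-\kappa)z-\kappa w|^2=(1-\kappa)|y-z|^2+\kappa|y-w|^2-\kappa(1-\kappa)|w-z|^2 .\tag{2}$$
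The point $(1-\kappa)z+\kappa x$ is independent of $Y_j$. By (S1), w.h.p. every item of $Y_j$ has squared distance at least $D_j-o(1)$ from it. Taking $(y,w)=(u,x)$ in (2) gives
$$(1-\kappa^2)D\le(1-\kappa)|u-z|^2+\kappa(1-\kappa)D+o(1),$$
so $|u-z|^2\ge D-o(1)$. Taking $(y,w)=(x,u)$ now gives
$$|x-z(u)|^2\le(1-\kappa)D+2\kappa(1-\kappa)D-\kappa(1-\kappa)D+o(1)=D_j+o(1).\qquad\square$$

Put $R_j=1\oplus a^j\oplus a^j$. This sequence increases with $j$.

**Lemma 7.** *W.h.p., for every $1\le j<h$, the level-$j$ ancestor of the nearest neighbor of $q$ lies in $B(q,R_j)$.*

**Proof.** Let $x$ be the item of $Y_0$ nearest to $q$. It is the true nearest neighbor with probability $|Y_0|/n\to1$. The pair $(q,x)$ is rotation invariant and independent of the other layers, and $\langle q,x\rangle=g(1)+o(1)$ w.h.p.

By Lemma 6(b), the cell of $v_1(x)$ has volume at most $K/2$ w.h.p. By Chernoff and union bounds, w.h.p. no such cell contains more than $K$ items of $Y_0$. Hence $x$ is a regular child, and its ancestors are the nodes $v_j(x)$.

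Lemma 6(c) and (S2) give
$$\langle q,v_j(x)\rangle\ge g(1)\Big(1-\frac{D_j}{1+\kappa}\Big)-o(1).$$
This exceeds $g(R_j)=g(1)(1-D_j)$ by a positive constant, so (S1) finishes the proof. □

The ball $B(q,R_j)$ can contain far more nodes of level $j$ than our quota allows. We show that few of them are examined.

Write $\gamma=\gamma_0+3\varepsilon$, and put
$$\omega=(\gamma_0+2\varepsilon)^{m/2},\qquad R^*=1\oplus\frac N{\gamma_0}\oplus\frac N{\gamma_0}<N,\qquad \varepsilon'=\frac\varepsilon2\Big(1-\frac1{\gamma_0}\Big).$$
Let $c$ be the constant of Lemma 1 for $\varepsilon'$ and $M=N$. It does not depend on $h$. We can therefore choose $h_0$ so that, for all $h\ge h_0$,
$$a<\gamma_0,\quad aR^*<N,\quad a^3<e^{2c},\quad a(\gamma_0+\varepsilon)<\gamma_0+2\varepsilon,\quad a^2(\gamma_0+2\varepsilon)<\gamma.\tag{3}$$
Let $J$ be the largest index with $a^J\le N/\gamma_0$. Then $J\le h-2$.

**Lemma 8.** *For $1\le j\le J$, let $F_j$ be the number of items of $Y_j\cap B(q,R_j)$ examined at level $j$. Then $\mathsf E[F_j]=o(\omega)$.*

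**Proof.** Condition on $q$ and on the tree above level $j$. This fixes $V_{j+1}$ and the cells of level $j+1$.

Draw the random parent of each item in advance, whether or not it is needed. The expected contribution of strays is at most
$$|Y_j|\,(R^*/N)^{m/2}\,\omega/|L_{j+1}|\le2\omega(aR^*/N)^{m/2}=o(\omega).$$

It remains to count regular children of nodes of $V_{j+1}$. A node whose cell has volume below $\Delta^j/m$ has at most $2/m$ of them in expectation. These nodes contribute $o(\omega)$.

For every other node $v$ of level $j+1$, define
$$Q_v=\{y:\mathrm{vol}(C(v)\cap B(y,R_j))>\Delta^{-3}\mathrm{vol}(C(v))\}.$$
If $q\notin Q_v$, then $v$ contributes at most $K\Delta^{-3}\le1/\Delta$ in expectation. Such nodes again contribute $o(\omega)$.

We claim that $Q_v$ has size less than $s=(1\oplus a^j)+\varepsilon$. The cell $C(v)$ has size at least $a^j-o(1)$, and
$$s\oplus(a^j-o(1))=R_j+\varepsilon(1-a^j/N)-o(1)\ge R_j+\varepsilon'.$$
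If the claim failed, Lemma 1(ii) applied to $Q_v$ and $C(v)$ would give $\Delta^{-3}\le e^{-cm}$, contrary to (3).

Now average over $q$, which is independent of the sets $Q_v$. We have $s/a^j\le\gamma_0+\varepsilon$. So the expected number of nodes with $q\in Q_v$ is at most
$$2s^{m/2}/\Delta^{j+1}\le2(\gamma_0+\varepsilon)^{m/2}/\Delta .$$
Each has at most $K\le\Delta^2$ regular children. By (3), their total contribution is $o(\omega)$. □

**Proof of Theorem 2.** Each level above $J$ has at most $|L_{J+1}|\le2\gamma_0^{m/2}=o(\omega)$ nodes, and is retained in full.

Let $1\le j\le J$, and consider a node examined at level $j$ that lies in $B(q,R_j)$. Its item belongs to $L_{J+1}$, or to $Y_i$ for some $j\le i\le J$. In the second case the item was examined at level $i$ and lies in $B(q,R_i)$, so it is counted by $F_i$. The number of such nodes is thus at most $|L_{J+1}|+\sum_iF_i$. By Lemma 8 and Markov's inequality, this is less than $\omega$ w.h.p.

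Consequently every examined node in $B(q,R_j)$ is retained. By Lemma 7 and downward induction, all ancestors of the nearest neighbor are retained, and it is returned.

By Chernoff and union bounds, w.h.p. no node receives more than $2\Delta$ strays. Every node then has at most $2K\le2\Delta^2$ children. By (3), the cost is at most $2h\omega\Delta^2\le\gamma^{m/2}$. □

### 5.3 General Top-Down Trees

**Proof of Theorem 3.** Fix the random seed of the index. We may assume that $\beta\le\gamma^{m/2}$, since otherwise the budget is below one. Choose $\gamma<\gamma'<\gamma_0$, and put
$$\theta=(\gamma'/\gamma)^{m/4},\qquad w=\beta\theta\le n .$$

Call a node *heavy* if its weight is at least $w$. Assign each leaf to the *bucket* of its lowest heavy ancestor. Let $n_v$ be the number of leaves in the bucket of $v$. The summary for $w$ determines these numbers.

A heavy node $v$ has at least $n_v/w$ children. So the heavy nodes expanded by a search within the budget satisfy $\sum n_v\le\theta\gamma^{m/2}$. Let $\Lambda(q)$ be the longest initial segment of the sequence in Definition 1 that satisfies this inequality, and put $E_v=\{q:v\in\Lambda(q)\}$. Then
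$$\sum_vn_v\,\mathrm{vol}(E_v)\le\theta\gamma^{m/2}n .$$
Hence the buckets for which $E_v$ has size greater than $\gamma'$ hold at most $n/\theta$ leaves. Call the items in those buckets *exceptional*.

Let $B_x$ be the ball of volume $m$ about $x$. For each remaining heavy node, put
$$A_v=\{x:\mathrm{vol}(E_v\cap B_x)\ge1/(mr)\}.$$
Suppose that $\mathrm{vol}(A_v)\ge1$. Draw $x$ uniformly from $A_v$ and $y$ uniformly from $B_x$. Then $\Pr[y\in E_v]\ge1/(m^2r)=2^{-o(m)}$. This contradicts Lemma 1(i), since $\gamma'<1\oplus1$. There are at most $n/\theta$ heavy nodes, so $A=\bigcup_vA_v$ has volume at most $n/\theta$.

The set $A$ depends on the data only through the summary. There are at most $(n+1)^{n/\theta}2^{n/\theta+1}$ choices for the item indices and the bits of a summary. Fix one choice and condition on the positions of the listed items. If the resulting set $A$ has volume at most $n/\theta$, then more than $n/m^2$ unlisted items fall in it with probability at most $2^{-n/m^2}$, by a Chernoff bound.

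Since $\theta$ is exponential and $\ln n=2^{o(m)}$, a union bound over all choices applies. W.h.p., the actual set $A$ contains at most $n/\theta+n/m^2$ items. Call these exceptional too.

Condition on such data. Suppose the search succeeds within the budget and returns $x$, with $q\in B_x$. Then $q\in E_v\cap B_x$ for one of the at most $r$ buckets holding $x$. The volume of such queries is at most $m$ if $x$ is exceptional, and at most $1/m$ otherwise.

Finally, the unconditional probability that $B_q$ contains no item is at most $e^{-m}$. The success probability is therefore at most
$$o(1)+e^{-m}+m\Big(\frac2\theta+\frac1{m^2}\Big)+\frac1m=o(1).\qquad\square$$

In the greedy tree, w.h.p. every node of level $j$ has weight at most $(2K)^j=O(\Delta^{j+1})$. That tree is thus top-down with overhead $n^{1/h+o(1)}$. As $h$ can be any large constant, the value $2-1/N$ cannot be improved in Theorem 2, nor in the spherical case of Theorem 3.

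## 6 Evaluation

We now evaluate the formulas; no experiments are reported. A cost of $\gamma^{m/2}$ equals $\delta^{(\log_2\gamma)/2}$. Every sequence of sampling rates has a subsequence along which $\Delta^{2/m}$ converges in $[1,\infty]$. So $\inf_a\Gamma_N(a)$ governs the best possible tuning of a well-formed RCT.

**Tori.** For $1<a<\infty$,
$$\Gamma_\infty(a)=\sup_j\frac{1+a+\dots+a^j}{a^{j-1}}=\frac{a^2}{a-1}\ge4,$$
and $\Gamma_\infty$ is infinite at both endpoints. This is the ratio familiar from doubling strategies for online bidding [7]. A well-formed RCT therefore costs at least $\delta^{1-o(1)}$ under every norm.

**Spheres with large $N$.** Since $s\oplus t\le s+t$, we have $\Gamma_N(2)\le4$. Conversely, let $N\to\infty$ and $a\to a^*\in[1,\infty]$. If $a^*=\infty$, then $s_1\to\infty$. Otherwise each ratio $s_j/a_{j-1}$ converges to its value on the torus. Hence $\inf_a\Gamma_N(a)\to4$. The best well-formed exponent of $\delta$ tends to $1$, and is approached at $\Delta=\sqrt\delta$. The greedy exponent tends to $1/2$.

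**Spheres with fixed $N$.** The function $\max\{s_1,s_2/a_1\}$ is continuous on the compact range $a\in[1,\infty]$. It exceeds $1\oplus1$ through its first term when $a>1$, and through its second when $a=1$. Thus $\inf_a\Gamma_N(a)>2-1/N$ for every $N>1$, and the greedy tree wins by an exponential factor.

**TABLE 1.** Values of $\Gamma_{16}$ for well-formed trees with $\Delta=n^{1/h}$. The greedy tree approaches $2-1/16\approx1.94$.

| $h=2$ | $h=3$ | $h=4$ | $h=6$ | $h=8$ | $h=16$ | constant $\Delta$ |
|---|---|---|---|---|---|---|
| 4.75 | 3.36 | 3.08 | 2.96 | 3.08 | 3.81 | 16 |

Table 1 shows that adding levels eventually harms a well-formed tree. With constant $\Delta$, it has the exponent of a sequential scan. This agrees qualitatively with the experiments of [12], in which tall trees were not competitive, although the data used there are not uniform.

## 7 Conclusion

On uniform spherical data with large $N$, no analysis or tuning of the well-formed RCT can bring its cost substantially below $\delta$. Greedy parent selection lowers the cost to about $\sqrt\delta$, and top-down trees of small overhead can do no better. Within this class, ordinal pruning over randomly sampled items achieves the same exponent as the best numerical pruning.

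Our upper bounds are asymptotic in the dimension, and concern one nearest neighbor of a uniform query on the sphere. Our lower bounds do not cover graph indexes or exponential replication of items. We leave open whether the greedy tree keeps its advantage on nonuniform data.
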